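# Decision Dimension Sets the Price of Task-Agnostic Calibration for Convex Distributionally Robust Optimization with Scalar Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagnostic transport calibrates an ambiguity set once, without reference to the downstream loss. Its existing guarantees need an accurate estimate of a conditional distribution, and hence structure in the context. We determine what loss-independent calibration can achieve without such structure. Outcomes lie in a bounded interval, losses are jointly convex and Lipschitz in the outcome, and the true and predicted conditional laws have densities above a fixed small constant. We ask that, on average over contexts, the robust value bound the realized risk and not exceed the risk of the best of a fixed number of candidate models. With $n$ calibration points and $p$ decision variables, the minimax error has order $n^{-1/(p+1)}$ for each $p\ge2$, order $n^{-1/2}$ up to a logarithm for $p=1$, and order $1/\log n$ when $p$ is unrestricted. One randomized diagnostic transport, which is not computationally efficient, attains these rates for all losses at once. The lower bounds hold for ambiguity sets of every shape. The main tool is a curvature inequality whose constant does not depend on the convex program or its dimension.

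## 1 Introduction

One probabilistic forecast often serves many decisions. A utility may use predicted outage durations to size backup generation, schedule crews and price service contracts. Whoever calibrates the forecast may know none of these optimization problems.

Diagnostic-transport distributionally robust optimization (DT-DRO), introduced by Zhou, Cucuzzella and Zhu (2026), is designed for this situation. It freezes a base model, learns a transport from held-out data, and applies the transport to an ambiguity set. The loss enters only afterwards. The analysis assumes a bound $r_n(x)$ on the error of an estimated conditional distribution function. Such a bound requires a model or smoothness in the context $x$, and nonparametric versions deteriorate with the dimension of $x$.

This leaves open the question behind the design. *If nothing is known about the dependence on the context, can one calibration step serve every downstream task as well as a procedure that is told the task?*

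We answer it for outcomes in $[0,1]$ and jointly convex losses that are Lipschitz in the outcome. We assume that the true and predicted conditional laws have density at least a fixed $\kappa\le1/4$. A calibration procedure must return robust values that, averaged over contexts, bound the realized risk and are no larger than the risk of the best of $K$ candidate models. For fixed $K$, the smallest achievable violation has the following order.

| Decision variables | Procedure told the task | Best task-agnostic ambiguity set |
|---|---|---|
| $p=1$ | $O(n^{-1/2})$ | $n^{-1/2}$, up to a factor $\log n$ |
| fixed $p\ge2$ | $O(n^{-1/2})$ | $n^{-1/(p+1)}$ |
| unrestricted | $O(n^{-1/2})$ | $1/\log n$ |

The dimension of the context plays no role, and the dimension of the decision takes its place. Ignoring the task is essentially free for scalar decisions, such as the procurement problems used to test DT-DRO. From two decision variables on it has a polynomial cost, which no choice of center, radius or ground cost can avoid.

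The upper bounds come from a property of convex programs. Optimal decisions need not be unique or stable. However, once the density is bounded below, the optimal loss *as a function of the outcome* is both unique and stable, with a universal constant. Under our assumptions, this property also gives an excess risk of order $r_n(x)^2$ whenever the bound $r_n(x)$ is available.

**Related Work.** Diagnostic transports reshape a predictive law through its conditional probability integral transform (Dey et al., 2025). Zhou et al. (2026) extend them to ambiguity sets and prove a linear-in-radius risk bound under slope control. Decision-focused methods instead tune the predictor or the ground cost to one loss (Donti et al., 2017; Elmachtoub and Grigas, 2022; Ohnemus et al., 2025). Our results quantify the statistical gap between the two approaches.

The closest guarantees come from decision calibration (Zhao et al., 2021; Sahoo et al., 2021; Noarov et al., 2025) and omniprediction (Gopalan et al., 2022). Okoroafor et al. (2025) obtain near-parametric rates for binary outcomes. Gopalan et al. (2024) and Lu et al. (2025) treat real outcomes by approximating losses in finite bases. Tang et al. (2025) obtain dimension-free decision calibration for finitely many actions and smoothed best responses, and prove a lower bound for exact best responses. We treat exact optimization over continuous decision sets and match upper and lower bounds in the decision dimension.

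Several ingredients are borrowed. The two kinds of residuals in Section 3.3 follow loss outcome indistinguishability (Gopalan et al., 2023). We control them by defensive forecasting (Vovk et al., 2005) and chaining (Dudley, 1967). The lower bounds use standard random-sign and mixture arguments (Ingster and Suslina, 2003). Schultz (1994) showed that a density bounded below makes certain linear recourse functions strongly convex, with problem-dependent constants. Lemma 1 measures curvature in a different norm and covers all jointly convex losses that are Lipschitz in the outcome.

## 2 Problem Setup

The context $X$ lies in an arbitrary measurable space, and the outcome $Y$ lies in $[0,1]$. We write $Qh=\int h\,dQ$, and $F_Q$ for the distribution function of $Q$. For $0<\kappa\le1$, let
$$
\mathcal P_\kappa=\{Q:\ Q(A)\ge\kappa\,\mathrm{Leb}(A)\text{ for all Borel }A\subseteq[0,1]\}.
$$
These are the laws with $1/\kappa$-Lipschitz quantile functions and full support. Atoms are allowed. Throughout, $n\ge3$, the constants $c,C$ are universal, and $C_p$ depends only on $p$.

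We are given predictive models $M_1,\dots,M_K$, where $M_{j,x}$ is a law depending measurably on $x$. The first is the base model. The others may be refitted or recalibrated versions of it.

**Assumption 1 (Regularity conditions).**

(a) The true conditional laws $P_x^\star$ and all predictions $M_{j,x}$ belong to $\mathcal P_\kappa$.

(b) The calibration pairs $(X_t,Y_t)_{t\le n}$ are i.i.d. copies of $(X,Y)$, and the models are fixed beforehand.

A *task* is a nonempty compact convex set $\mathcal Z\subset\mathbb R^p$ with a continuous loss $\ell:\mathcal Z\times[0,1]\to\mathbb R$ that is jointly convex and $1$-Lipschitz in the outcome. No Lipschitz condition in the decision is imposed. We use three kinds of task families:

- $\mathfrak L_p$ contains the tasks with at most $p$ decision variables.
- $\mathfrak L_\infty=\bigcup_p\mathfrak L_p$.
- For $m\ge p$, $\mathfrak L_{p,m}\subset\mathfrak L_p$ contains the tasks in which $\ell$ is a maximum of at most $m$ affine functions and $\mathcal Z$ is defined by at most $m$ linear inequalities.

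A *wrapper* maps the calibration data, a context and an independent random seed to a nonempty set $\mathcal U$ of laws on $[0,1]$. It knows the models but not the task. The user of task $\ell$ computes
$$
R(z;\mathcal U)=\sup_{Q\in\mathcal U}Q\ell(z,\cdot),\qquad
\hat z\in\operatorname*{arg\,min}_{z\in\mathcal Z}R(z;\mathcal U),\qquad
\hat v=R(\hat z;\mathcal U).
$$
We take $\hat z$ and $\hat v$ to be measurable. Given the calibration data, let
$$
L(\ell)=\mathbb E\,\ell(\hat z,Y),\qquad \bar v(\ell)=\mathbb E\,\hat v,
$$
with expectations over a fresh pair $(X,Y)$ and the seed. Let $L_j(\ell)$ be the true risk of optimizing against $M_{j,X}$. By Lemma 1 below, it does not depend on tie-breaking. The error of the wrapper is
$$
\operatorname{Err}(\ell)=\max\Big\{L(\ell)-\bar v(\ell),\ \ \bar v(\ell)-\min_jL_j(\ell),\ \ 0\Big\}.\tag{1}
$$
The first term measures optimism and the second conservatism. If $\operatorname{Err}(\ell)\le\epsilon$, then $\bar v(\ell)+\epsilon$ is a valid risk certificate, and it exceeds the risk of the best model for that task by at most $2\epsilon$.

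## 3 Proposed Framework

### 3.1 Diagnostic-transport ambiguity set

Our wrapper selects a histogram law $Q\in\mathcal P_\kappa$ at each context and returns
$$
\mathcal U(Q,\rho)=\{Q':\|F_{Q'}-F_Q\|_\infty\le\rho\}.\tag{2}
$$
Any radius $\rho\ge0$ is allowed.

This is a diagnostic-transport set whenever the base distribution function $F_b$ at that context is continuous. Indeed, put $\widehat G=F_Q\circ F_b^{-1}$ and $\widehat T=F_b^{-1}\circ\widehat G^{-1}\circ F_b$. Then (2) is the image under $\widehat T$ of the type-$\infty$ transport ball around the base law with cost $|F_b(s)-F_b(s')|$. Zhou et al. (2026) analyze a type-1 ball instead.

### 3.2 Curvature of convex tasks

We call $\ell(z,\cdot)$ the *profile* of the decision $z$. For a Lipschitz function $h$, write $\|h\|=\int_0^1|h'|$ and $\operatorname{osc}h=\max h-\min h\le\|h\|$. Let
$$
\zeta(Q,Q')=\sup\{|Qh-Q'h|:\ h\text{ convex and }1\text{-Lipschitz}\}.
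$$

**Lemma 1 (Universal curvature).** *Let $\ell\in\mathfrak L_\infty$ and $Q\in\mathcal P_\kappa$. All minimizers of $z\mapsto Q\ell(z,\cdot)$ have the same profile $f_{\ell,Q}$, and the following hold.*

*(a) If $g$ is convex, $1$-Lipschitz and pointwise at least the profile of some feasible decision, then*
$$
Q(g-f_{\ell,Q})\ \ge\ \frac{\kappa}{32}\,\|g-f_{\ell,Q}\|^2 .
$$

*(b) If $g$ is the profile of a robust decision for a nonempty $\mathcal U\subseteq\mathcal U(Q,r)$, then*
$$
\|g-f_{\ell,Q}\|\le 32r/\kappa,\qquad Q(g-f_{\ell,Q})\le 32r^2/\kappa .
$$

*(c) For $Q'\in\mathcal P_\kappa$, we have $\|f_{\ell,Q}-f_{\ell,Q'}\|^2\le64\,\zeta(Q,Q')/\kappa$.*

Two tasks are interchangeable for calibration if their optimal profiles are close. We therefore use the pseudometric
$$
d(\ell,\ell')=\sup_{Q\in\mathcal P_\kappa}\operatorname{osc}(f_{\ell,Q}-f_{\ell',Q}),
$$
and write $N(\mathfrak F,\eta)$ for the smallest size of an $\eta$-net of a family $\mathfrak F$.

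**Lemma 2 (Number of distinct tasks).** *For $0<\eta\le1$,*
$$
\begin{aligned}
\log N(\mathfrak L_p,\eta)&\le C_p(\eta\sqrt\kappa)^{-(p+1)},\\
\log N(\mathfrak L_{p,m},\eta)&\le Cpm\log\big(2p/(\kappa\eta)\big),\\
\log N(\mathfrak L_\infty,\eta)&\le\exp\big(C/(\eta\sqrt\kappa)\big).
\end{aligned}
$$

### 3.3 Calibration algorithm

A *test* assigns to each pair $(x,Q)$ a function $h(x,Q)$ of the outcome. Its *residual* at $(x,Q,y)$ is $(\delta_y-Q)h(x,Q)$. Each task gives $K+1$ tests:
$$
h_{\ell,0}(x,Q)=f_{\ell,Q},\qquad h_{\ell,j}(x,Q)=-f_{\ell,M_{j,x}}\quad(1\le j\le K).
$$
The first detects optimism, and the others detect conservatism.

We reduce these to a finite collection $\mathcal H$. For $p,m\le n$, give the families $\mathfrak L_p$, $\mathfrak L_{p,m}$ and $\mathfrak L_\infty$ the weights $\pi_{\mathfrak F}=2^{-p-2}$, $2^{-p-m-2}$ and $1/4$, respectively. For each family and each $1\le s\le n$, take a smallest $2^{-s}$-net $\mathcal N_s$. Let $\mathcal N_0$ consist of the zero loss. Assign each $\ell\in\mathcal N_s$ a parent $\ell^-\in\mathcal N_{s-1}$ within distance $2^{1-s}$. For each $0\le j\le K$, include in $\mathcal H$ the test
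$$
h=h_{\ell,j}-h_{\ell^-,j},\qquad\text{with}\quad a_h=2^{1-s},\quad
\pi_h=\frac{\pi_{\mathfrak F}\,2^{-s}}{(K+1)|\mathcal N_s|}.
$$
Its residuals lie in $[-a_h,a_h]$, and $\sum_h\pi_h\le1$. Finally, fix a sequence of histogram laws that is weakly dense in $\mathcal P_\kappa$.

**Algorithm 1 (Task-agnostic diagnostic transport).** The inputs are the data, the models, $\kappa$, a failure probability $\alpha\in(0,1)$ and a radius $\rho$.

1. For each $h\in\mathcal H$, set $W_{h,0}=\pi_h$, $\lambda_h=\log(2e/(\alpha\pi_h))$ and $\theta_h=\sqrt{2\lambda_h/n}$.
2. For $t=1,\dots,n$, perform steps 3 and 4.
3. Put $W_{t-1}=\sum_hW_{h,t-1}$ and $\Psi_t=\sum_hW_{h,t-1}\tanh(\theta_h)\,h/a_h$. Define $Q_t(x)$ as the first histogram $Q$ satisfying
$$
\sup_{G\in\mathcal P_\kappa}(G-Q)\Psi_t(x,Q)<W_{t-1}/n.\tag{3}
$$
4. Let $\Delta_{h,t}$ be the residual of $h$ at $(X_t,Q_t(X_t),Y_t)$, and set
$$
W_{h,t}=W_{h,t-1}\exp(\theta_h\Delta_{h,t}/a_h)/\cosh\theta_h .
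$$
5. At each deployment context $x$, draw $t$ uniformly from $\{1,\dots,n\}$ and return $\mathcal U(Q_t(x),\rho)$.

## 4 Theoretical Analysis

We first bound the error of Algorithm 1, then prove lower bounds for all wrappers. Appendix A discusses the assumptions, and Appendix B contains the proofs of the lemmas and theorems.

### 4.1 Decision risk certificate

Define
$$
\epsilon_n(\mathfrak F)=
\begin{cases}
C\kappa^{-1/2}n^{-1/2}\log n,&\mathfrak F=\mathfrak L_1,\\
C_p\,\kappa^{-1/2}n^{-1/(p+1)},&\mathfrak F=\mathfrak L_p,\ p\ge2,\\
C\kappa^{-1/2}/\log n,&\mathfrak F=\mathfrak L_\infty,\\
C\sqrt{pm\log(2p/\kappa)/n},&\mathfrak F=\mathfrak L_{p,m}.
\end{cases}
$$

**Theorem 1 (One certificate for all tasks).** *Under Assumption 1, with probability at least $1-\alpha$, Algorithm 1 satisfies*
$$
\operatorname{Err}(\ell)\le\epsilon_n(\mathfrak F)+C\sqrt{\frac{\log(2K/\alpha)}{n}}+\frac{32\rho}{\kappa}\tag{4}
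$$
*simultaneously for all these families $\mathfrak F$ and all $\ell\in\mathfrak F$.*

*The bound also holds for dependent, nonstationary data, provided that the predictions $M_{j,x}$ and the law of $Y_t$ given $X_t$ and the past lie in $\mathcal P_\kappa$. In that case the set $\mathcal U(Q_t(X_t),\rho)$ is used in round $t$, and $L$, $\bar v$ and $L_j$ denote realized averages over the $n$ rounds.*

The algorithm does not need to know the dimension of the task, and the best model may differ from task to task. If some candidate is correct, then $\min_jL_j$ is the optimal risk, so (4) also controls excess risk. Bounded polyhedral tasks of fixed size, the kind covered by the linear-programming reduction of Zhou et al. (2026), receive the parametric rate.

### 4.2 Limits of every ambiguity set

**Theorem 2 (Lower bound).** *Let $\kappa\le1/4$ and $p\ge1$, and put*
$$
\underline\epsilon=c\min\Big\{1,\ \frac1p\big(\kappa^{p/2}n\big)^{-1/(p+1)}\Big\}.
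$$
*There are a finite context space and two models $M_1,M_2$ such that every wrapper has both of the following properties.*

*(a) With $M_1$ as the only candidate, some law satisfying Assumption 1 and some $\ell\in\mathfrak L_p$ give $\mathbb E\operatorname{Err}(\ell)\ge\underline\epsilon$.*

*(b) Some law satisfying Assumption 1 and some $\ell\in\mathfrak L_p$ give*
$$
\mathbb E\,L(\ell)\ge\min\{L_1(\ell),L_2(\ell)\}+\underline\epsilon .
$$

*The expectations are over the calibration data, and the task does not depend on those data.*

Part (b) involves no certificate. Merely matching the better of two models, such as a base model and a refit, already costs the full rate.

For $p\in\{1,2,\dots,\infty\}$, define the minimax error
$$
\mathcal E_n(p)=\sup_{\text{context space, models}}\ \inf_{\text{wrapper}}\ \sup_{\text{law},\ \ell\in\mathfrak L_p}\mathbb E\operatorname{Err}(\ell),
$$
where models and laws satisfy Assumption 1.

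**Corollary 1 (Minimax rates).** *Fix $K$ and $\kappa\le1/4$. Up to constants independent of $n$,*
$$
n^{-1/2}\lesssim\mathcal E_n(1)\lesssim n^{-1/2}\log n,\qquad
\mathcal E_n(p)\asymp n^{-1/(p+1)}\ \ (2\le p<\infty),\qquad
\mathcal E_n(\infty)\asymp\frac1{\log n}.
$$

For the upper bounds, apply Theorem 1 with $\alpha=1/n$ and $\rho=0$, noting that $\operatorname{Err}\le1$ always. For the lower bounds, apply Theorem 2(a) with all candidates equal to $M_1$, taking $p=\lceil\log n\rceil$ in the last case.

### 4.3 Statistical costs and benefits of calibration

A procedure that knows the task can select the model with the smallest calibration loss and report that loss. Optimal profiles take values in $[\min\ell,\min\ell+2]$. By Hoeffding's inequality, the resulting error is at most $\sqrt{2\log(2K/\alpha)/n}$ with probability $1-\alpha$. Thus, in the setting of Corollary 1, accuracy $\epsilon$ takes $O(\epsilon^{-2})$ observations with knowledge of the task. Without it, the requirement is $\Theta(\epsilon^{-(p+1)})$ for $p\ge2$ and $\exp(\Theta(1/\epsilon))$ for unrestricted $p$.

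The models in Theorem 2 are misspecified. Dependence on the decision dimension persists even if tightness is demanded only when the base model is exactly right.

**Theorem 3 (Cost at a correct base model).** *Let $\kappa\le1/4$ and $p\ge1$. There are a finite context space and a model $M_1$ with predictions in $\mathcal P_\kappa$ for which the following holds. Suppose a wrapper satisfies both conditions below.*

- *Under every law satisfying Assumption 1, $\sup_{\ell\in\mathfrak L_p}[L(\ell)-\bar v(\ell)]\le\epsilon$ with probability at least $0.9$.*
- *Whenever $P_x^\star=M_{1,x}$ for all $x$, $\sup_{\ell\in\mathfrak L_p}[\bar v(\ell)-L_1(\ell)]\le\epsilon$ with probability at least $0.9$.*

*Then $\epsilon\ge c\kappa p^{-2}n^{-4/(p+5)}$.*

Conversely, an accurate conditional diagnostic removes the dependence on $p$. Its error then enters the excess risk quadratically.

**Corollary 2 (Quadratic excess risk).** *Fix a context with $P_x^\star\in\mathcal P_\kappa$, and suppose $\|F_Q-F_{P_x^\star}\|_\infty\le r_n$ for some law $Q$. Then $\mathcal U(Q,r_n)$ contains $P_x^\star$. For every $\ell\in\mathfrak L_\infty$, its robust decisions have conditional excess risk at most $128r_n^2/\kappa$.*

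This is Lemma 1(b), applied at $P_x^\star$ with $r=2r_n$. The accuracy hypothesis is the diagnostic event $\|\widehat G_x-G_x^\star\|_\infty\le r_n$ of Zhou et al. (2026). Their bound is at least linear in $r_n$, but it needs neither convexity nor a density bound.

## 5 Conclusion

For convex tasks with a bounded scalar outcome and densities bounded below, a diagnostic transport can provide certificates and compete with given models without any structure in the context. The number of decision variables determines the cost, and no ambiguity set achieves a better exponent.

Theorem 1 concerns averages over contexts and does not assert that the set contains each conditional law. Its algorithm uses exponentially many tests or more, so efficient attainment of the rates remains open. We have also not closed the logarithmic gap at $p=1$ or matched the exponent in Theorem 3.

## References

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17.

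Dey, B., Zhao, D., Andrews, B., Newman, J., Izbicki, R., and Lee, A. (2025). Towards instance-wise calibration: Local amortized diagnostics and reshaping of conditional densities. *Machine Learning: Science and Technology*.

Donti, P., Amos, B., and Kolter, J. Z. (2017). Task-based end-to-end model learning in stochastic optimization. *NeurIPS*.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1.

Elmachtoub, A. and Grigas, P. (2022). Smart "predict, then optimize". *Management Science*, 68.

Fan, K. (1972). A minimax inequality and applications. In *Inequalities III*.

Gopalan, P., Kalai, A., Reingold, O., Sharan, V., and Wieder, U. (2022). Omnipredictors. *ITCS*.

Gopalan, P., Hu, L., Kim, M., Reingold, O., and Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. *ITCS*.

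Gopalan, P., Okoroafor, P., Raghavendra, P., Shetty, A., and Singhal, M. (2024). Omnipredictors for regression and the approximate rank of convex functions. *COLT*.

Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Courant Anniversary Volume*.

Lu, J., Roth, A., and Shi, M. (2025). Sample efficient omniprediction and downstream swap regret for non-linear losses. *COLT*.

Noarov, G., Ramalingam, R., Roth, A., and Xie, S. (2025). High-dimensional prediction for sequential decision making. *ICML*.

Ohnemus, J., Fochesato, M., Zuliani, R., and Lygeros, J. (2025). Loss-aware distributionally robust optimization via trainable optimal transport ambiguity sets. arXiv:2509.12689.

Okoroafor, P., Kleinberg, R., and Kim, M. (2025). Near-optimal algorithms for omniprediction. *FOCS*.

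Sahoo, R., Zhao, S., Chen, A., and Ermon, S. (2021). Reliable decisions with threshold calibration. *NeurIPS*.

Schultz, R. (1994). Strong convexity in stochastic programs with complete recourse. *Journal of Computational and Applied Mathematics*, 56.

Tang, J., Wu, J., Wu, Z. S., and Zhang, J. (2025). Dimension-free decision calibration for nonlinear loss functions. arXiv preprint.

Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

Zhao, S., Kim, M., Sahoo, R., Ma, T., and Ermon, S. (2021). Calibrating predictions to decisions: A novel approach to multi-class calibration. *NeurIPS*.

Zhou, W., Cucuzzella, E., and Zhu, S. (2026). Calibrating ambiguity set via diagnostic transport for distributionally robust optimization. arXiv:2610.10793.

# Appendices

## A Discussion of the regularity assumptions

**The density bound cannot simply be dropped.** For fixed $n$, the bound in Theorem 2 becomes a universal constant as $\kappa\to0$. If both the models and the true law are unrestricted, no wrapper is uniformly consistent, even for $p=1$.

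**The true law alone may be arbitrary.** Suppose only the models lie in $\mathcal P_\kappa$, and choose $0<\sigma\le\kappa$. Independently replace each calibration outcome, with probability $\sigma$, by a uniform variable. The new conditional laws lie in $\mathcal P_\sigma$. Run Algorithm 1 with $\sigma$ in place of $\kappa$ and with $\rho=0$.

Profiles have oscillation at most one. Returning to the original law therefore changes $L$ and each $L_j$ by at most $\sigma$, and it leaves $\bar v$ unchanged. So (4) holds with $\sigma$ in place of $\kappa$ and an added term $\sigma$. For fixed $K,\alpha,\kappa$ and large $n$, this gives two distribution-free rates:

- $O(n^{-2/(3p+3)})$ on $\mathfrak L_p$ for $p\ge2$, with $\sigma=n^{-2/(3p+3)}$;
- $O(\sqrt{pm\log(pn)/n})$ on $\mathfrak L_{p,m}$, with $\sigma=1/n$.

**Atoms are inessential in Theorem 2.** Spread each atom in its construction over a sufficiently short interval. By Lipschitz continuity and Lemma 1(c), all risks in the proof change arbitrarily little. The independence argument is unaffected. The theorem therefore also holds with continuous, strictly increasing distribution functions.

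## B Detailed proofs

We use three classical results.

- **Bronshtein (1976).** For $D\ge2$ and $0<\beta\le1$, the nonempty compact convex subsets of a fixed ball in $\mathbb R^D$ split into at most $\exp(C'\beta^{-(D-1)/2})$ classes of Hausdorff diameter at most $\beta$. Here $C'$ depends only on $D$ and the ball.
- **John (1948).** Every convex body in $\mathbb R^p$ has an affine image that contains the unit ball and lies in the concentric ball of radius $p$.
- **Fan (1972).** Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\varphi(Q,G)$ on $\mathcal K\times\mathcal K$ be continuous in $Q$, concave in $G$ and zero on the diagonal. Then some $Q$ satisfies $\sup_G\varphi(Q,G)\le0$.

### B.1 Proof of Lemma 1

**Part (a).** Let $z_0$ be optimal for $Q$, with profile $f$, and let $g\ge\ell(z_1,\cdot)$. Put
$$
D=\|g-f\|\le2,\qquad \tau=D/16,\qquad \bar z=(z_0+z_1)/2 .
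$$
Whenever $y\pm t\in[0,1]$, joint convexity gives
$$
2\ell(\bar z,y)\le f(y-t)+g(y+t).\tag{5}
$$
Taking $t=0$ shows that $J(y):=f(y)+g(y)-2\ell(\bar z,y)$ is nonnegative.

Write $\partial^2_\tau f(y)=f(y+\tau)+f(y-\tau)-2f(y)$. Let $y\in[\tau,1-\tau]$ be a point of differentiability of $f$ and $g$. For $t=\pm\tau$, convexity gives
$$
f(y-t)\le f(y)-tf'(y)+\partial^2_\tau f(y),\qquad
g(y+t)\le g(y)+tg'(y)+\partial^2_\tau g(y).
$$
Choose $t$ with the sign of $f'(y)-g'(y)$. By (5),
$$
J(y)\ge\tau|f'(y)-g'(y)|-\partial^2_\tau f(y)-\partial^2_\tau g(y).
$$
With $A(y)=f(y+\tau)-f(y)$, we have $|A|\le\tau$ and
$$
\int_\tau^{1-\tau}\partial^2_\tau f=\int_{1-2\tau}^{1-\tau}A-\int_0^\tau A\le2\tau^2 .
$$
The same holds for $g$. Also $\int_\tau^{1-\tau}|f'-g'|\ge D-4\tau$. Hence
$$
\int_0^1J\ge\tau D-8\tau^2=D^2/32 .
$$
Optimality of $z_0$ gives $Q\ell(\bar z,\cdot)\ge Qf$. Therefore $Q(g-f)\ge QJ\ge\kappa D^2/32$.

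If $g$ is another optimal profile, then $D=0$ and $Qg=Qf$. So $g=f$, which proves uniqueness.

**Part (b).** Integration by parts gives $|(Q'-Q)h|\le r\|h\|$ for $Q'\in\mathcal U$. Thus $\Phi(h)=\sup_{Q'\in\mathcal U}(Q'-Q)h$ is $r$-Lipschitz for $\|\cdot\|$. Robust optimality gives $Qg+\Phi(g)\le Qf+\Phi(f)$. Together with (a),
$$
\kappa D^2/32\le Q(g-f)\le rD .
$$
Both claims follow.

**Part (c).** For $g=f_{\ell,Q'}$ we have $Q'(g-f)\le0$. Hence $Q(g-f)\le(Q-Q')(g-f)\le2\zeta(Q,Q')$. Now apply (a). ∎

### B.2 Proof of Lemma 2

**Normalization.** Subtract a constant so that $\min\ell=0$. Some profile is then at most $1$ everywhere, so every optimal profile is at most $2$ everywhere. Restrict $\mathcal Z$ to the convex set $\{z:\max_y\ell(z,y)\le2\}$.

Parametrize the affine hull of this set and add dummy coordinates ranging over a cube, to obtain a body in $\mathbb R^p$. Put this body in John's position. None of these steps changes the optimal profiles, apart from a constant.

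The convex body
$$
E_\ell=\{(z,y,t):z\in\mathcal Z,\ y\in[0,1],\ \ell(z,y)\le t\le3\}\subset\mathbb R^{p+2}
$$
contains the ball of radius $1/2$ about $e_0=(0,1/2,5/2)$. It lies in the concentric ball of radius $p+3$.

**Comparing two tasks.** Suppose $\beta\le1/2$ and
$$
(1-2\beta)E_\ell+2\beta e_0\subseteq E_{\ell'},\qquad
(1-2\beta)E_{\ell'}+2\beta e_0\subseteq E_\ell .\tag{6}
$$
Let $z$ be feasible for $\ell$, and put $z'=(1-2\beta)z$. Then $z'$ is feasible for $\ell'$, and for every $y$,
$$
\ell'\big(z',(1-2\beta)y+\beta\big)\le\ell(z,y)+5\beta .
$$
By Lipschitz continuity, $\ell'(z',\cdot)\le\ell(z,\cdot)+6\beta$. The same holds with the tasks exchanged.

Their optimal values under any $Q\in\mathcal P_\kappa$ therefore differ by at most $6\beta$. Moreover, $g=f_{\ell',Q}+6\beta$ dominates a profile of $\ell$, and $Q(g-f_{\ell,Q})\le12\beta$. Lemma 1(a) gives $d(\ell,\ell')^2\le384\beta/\kappa$. It suffices to split a family into classes within which (6) holds for $\beta=\kappa\eta^2/384$.

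**The family $\mathfrak L_p$.** Suppose the two bodies are within Hausdorff distance $\beta$. Write $e\in E_\ell$ as $e'+u$ with $e'\in E_{\ell'}$ and $|u|\le\beta$. Then
$$
(1-2\beta)e+2\beta e_0=(1-2\beta)e'+2\beta\Big(e_0+\frac{1-2\beta}{2\beta}u\Big)\in E_{\ell'} .
$$
By symmetry, (6) holds. Bronshtein's theorem in dimension $p+2$ gives the first bound.

**The family $\mathfrak L_{p,m}$.** The normalization adds at most $2m+2p$ inequalities, since $\max_y\ell(z,y)$ is attained at $y=0$ or $y=1$. Thus $E_\ell$ is defined by $9m$ inequalities $\langle\nu,e-e_0\rangle\le1$, allowing repetitions. Each has $|\nu|\le2$.

If corresponding vectors $\nu$ of two tasks differ by at most $2\beta/(p+3)$, then (6) holds because $(1-2\beta)(1+2\beta)\le1$. At most $(Cp/\beta)^{9m(p+2)}$ classes are needed, which gives the second bound.

**The family $\mathfrak L_\infty$.** A convex $1$-Lipschitz function is a constant plus a signed mixture of the hinges $(y-t)_+$, $t\in[0,1]$, with total weight at most $3$. So $\zeta(Q,Q')$ is at most three times the uniform distance between the functions $t\mapsto Q(\cdot-t)_+$ and $t\mapsto Q'(\cdot-t)_+$.

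These functions are bounded, convex and $1$-Lipschitz. Bronshtein's theorem, applied to their truncated epigraphs in the plane, gives a $\zeta$-net of $\mathcal P_\kappa$ with radius $\kappa\eta^2/576$ and size at most $\exp(C/(\eta\sqrt\kappa))$. By Lemma 1(c), moving to a nearest net point changes any optimal profile by at most $\eta/3$ in oscillation.

The $1$-Lipschitz functions split into at most $\exp(C/\eta)$ classes of diameter at most $\eta/3$ in oscillation. Two tasks whose profiles share a class at every net point are within distance $\eta$. Counting these assignments gives the third bound. ∎

### B.3 Proof of Theorem 1

**The algorithm is well defined.** The set $\mathcal P_\kappa$ is convex and weakly compact. By Lemma 1(c), $\varphi(Q,G)=(G-Q)\Psi_t(x,Q)$ is jointly continuous. It is affine in $G$ and zero on the diagonal.

Fan's inequality gives a $Q$ with $\sup_G\varphi(Q,G)\le0$. The solutions of (3) therefore form a nonempty open set, which contains a histogram from our sequence. The first such histogram is measurable in $x$ and the past, because the supremum may be restricted to a countable dense set.

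**Residuals of the finite collection.** For $|s|\le1$, we have $e^{\theta s}\le\cosh\theta+s\sinh\theta$. Hence
$$
W_t\le W_{t-1}+\big(\delta_{Y_t}-Q_t(X_t)\big)\Psi_t\big(X_t,Q_t(X_t)\big).
$$
The law of $Y_t$ given $X_t$ and the past lies in $\mathcal P_\kappa$. By (3), $\mathbb EW_t\le(1+1/n)\mathbb EW_{t-1}$, so $\mathbb EW_n\le e$.

With probability at least $1-\alpha/2$, every $W_{h,n}$ is therefore at most $2e/\alpha$. Since $\log\cosh\theta\le\theta^2/2$, on this event
$$
\frac1n\sum_t\Delta_{h,t}\le\frac{a_h}{n\theta_h}\Big(\lambda_h+\frac{n\theta_h^2}{2}\Big)=a_h\theta_h
\qquad(h\in\mathcal H).\tag{7}
$$
Let $\mathcal F_t$ be generated by the first $t$ pairs. The variables $\Delta_{h,t}$ lie in an interval of length $2a_h$. By the Azuma–Hoeffding inequality, the sum of their conditional means exceeds their sum by more than $na_h\theta_h$ with probability at most $e^{-\lambda_h}$. These probabilities total at most $\alpha/2$. So, with probability at least $1-\alpha$, both (7) and the following hold:
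$$
\frac1n\sum_t\mathbb E[\Delta_{h,t}\mid\mathcal F_{t-1}]\le2a_h\theta_h\qquad(h\in\mathcal H).\tag{8}
$$
For i.i.d. data, the left side of (8) is the mean residual at deployment. In the sequential setting, "mean residual" below refers to the left side of (7).

**Residuals of all tasks.** Fix $\ell\in\mathfrak F$ and $0\le S\le n$. Take $\ell_S\in\mathcal N_S$ within distance $2^{-S}$ of $\ell$, and follow parents down to the zero loss. This writes $h_{\ell,j}$ as a sum of one test from each level, plus a remainder of oscillation at most $2^{-S}$. Its mean residual is thus at most
$$
2^{-S}+\frac C{\sqrt n}\left[\sum_{s=1}^S2^{-s}\sqrt{\log N(\mathfrak F,2^{-s})}
+\sqrt{\log\frac{2K}{\alpha\pi_{\mathfrak F}}}\right].\tag{9}
$$
We now apply Lemma 2.

- For $\mathfrak L_p$, take the smallest $S\ge0$ with $2^{-S}\le\kappa^{-1/2}n^{-1/(p+1)}$. The sum in (9) is at most $C_p\kappa^{-(p+1)/4}\sum_{s=1}^S2^{s(p-1)/2}$. For $p\ge2$ its last term dominates. For $p=1$ it has $O(\log n)$ equal terms.
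- For $\mathfrak L_{p,m}$, take $S=n$. The sum is at most $C\sqrt{pm\log(2p/\kappa)}$.
- For $\mathfrak L_\infty$, take the largest $S\le n$ for which the bound of Lemma 2 at $\eta=2^{-S}$ is at most $\sqrt n$, or $S=0$ if there is none. Then $2^{-S}\le C/(\sqrt\kappa\log n)$, and the sum is at most $n^{1/4}$.

In each case, (9) is at most $\epsilon_n(\mathfrak F)+C\sqrt{\log(2K/\alpha)/n}$. For the omitted families, with $p>n$ or $m>n$, bound (4) is trivial because $\operatorname{Err}\le1$.

**From residuals to decisions.** Let $Q$ be the center at $x$, and let $g=\ell(\hat z,\cdot)$. Since $\hat v\ge Qg$, Lemma 1(b) gives
$$
\ell(\hat z,y)-\hat v\le(\delta_y-Q)g\le(\delta_y-Q)h_{\ell,0}(x,Q)+32\rho/\kappa .
$$
The decision of model $j$ is feasible, so $\hat v\le Qf_{\ell,M_{j,x}}+\rho$. Hence
$$
\hat v-f_{\ell,M_{j,x}}(y)\le(\delta_y-Q)h_{\ell,j}(x,Q)+\rho .
$$
Averaging these two inequalities proves (4) in both settings. ∎

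### B.4 A family of hard tasks

For fixed $\kappa$, we encode about $H^{-(p+1)}$ independent signs in a loss perturbation of height $O(H^2)$. Each sign moves a model's decision by $H/2$. The losses below are $4$-Lipschitz in $y$, and dividing them by four changes only constants.

Let $\kappa\le1/4$, and let $H>0$ be below a sufficiently small universal constant. Put
$$
q=p-1,\qquad\gamma=4\kappa H,\qquad r=50\sqrt\kappa\,H .
$$

**The unperturbed loss.** A decision is $z=(u,b)$, where
$$
u\in[0,10^{-3}],\qquad|b_l-\bar b_l|\le\frac1{32q},\qquad
\bar b_l=\frac12+\frac{l-1/2}{2q}\quad(1\le l\le q).
$$
When $q=0$, omit $b$ and all terms involving it. Define
$$
w=\Big(\frac{b-\bar b}{\sqrt q},\,y\Big),\qquad
\Gamma(u)=40\gamma\sum_{s\ge1}(u-sH)_+,\qquad
\tau_l=\kappa(1-\bar b_l)+\frac{q-l+1/2}{8q},
$$
and
$$
\ell_0(z,y)=\big(y-\tfrac14-u\big)_++\frac{1+3\kappa}4u
+\frac1q\sum_{l}\big[(y-b_l)_++\tau_lb_l\big]
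+\Gamma(u)+\frac\kappa2u^2+\frac12|w|^2 .
$$

**Contexts.** A context is a triple $i=(a_i,b_i,y_i)$ ranging over the product of three sets:

- $a_i\in\{0,6H,12H,\dots\}$ with $a_i+6H\le10^{-3}$;
- $b_i$ in a maximal $2r\sqrt q$-separated subset of the feasible cube for $b$;
- $y_i\in\{r,3r,5r,\dots\}$ with $y_i+r\le1/4$.

The ball of radius $\sqrt q$ in $\mathbb R^q$ has volume at most $5^q$. By a volume comparison, the second set has at least $(160qr)^{-q}$ elements. The number $k$ of contexts therefore satisfies
$$
k\ge cH^{-1}\big(Cp\sqrt\kappa\,H\big)^{-p}.\tag{10}
$$
The context $X$ is uniform throughout.

**Perturbed losses.** Let $w_i$ be the value of $w$ at $(b_i,y_i)$. For $j\in\{1,2\}$, put
$$
\chi_i(w)=\big(1-|w-w_i|^2/r^2\big)_+^3,\qquad
T_{ij}(u)=\big(H-|u-a_i-(4j-3)H|\big)_+ .
$$
The tents $T_{i1}$ and $T_{i2}$ are supported on $[a_i,a_i+2H]$ and $[a_i+4H,a_i+6H]$. The rising half of $T_{ij}$ has midpoint $u_{ij}=a_i+(4j-\tfrac72)H$. For $\xi\in\{\pm1\}^k$, define
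$$
\ell^{\xi,j}=\ell_0-\gamma\sum_i\xi_i\,T_{ij}(u)\chi_i(w).
$$
The supports of the summands have disjoint interiors, so
$$
|\ell^{\xi,j}-\ell_0|\le\gamma H\le H^2.\tag{11}
$$

**Claim 1 (Convexity).** *For $\ell=\ell_0$ and for every $\ell=\ell^{\xi,j}$, the function $\ell-\frac14(\kappa u^2+|w|^2)$ is jointly convex, and $\ell$ is $4$-Lipschitz in $y$.*

*Proof.* The function $\chi_i$ is $C^2$, with $|\nabla\chi_i|\le6/r$ and $\|\nabla^2\chi_i\|_{\rm op}\le6/r^2$. Set aside the first three terms of $\ell_0$, which are convex. On a strip $sH\le u\le(s+1)H$, the Hessian of what remains of $\ell$, in direction $(\dot u,\dot w)$, is at least
$$
\kappa\dot u^2-\frac{12\gamma}r|\dot u||\dot w|+\Big(1-\frac{6\gamma H}{r^2}\Big)|\dot w|^2
\ \ge\ \frac12\big(\kappa\dot u^2+|\dot w|^2\big).
$$
Here we used $12\gamma/r=0.96\sqrt\kappa$ and $6\gamma H/r^2<0.01$. Across a strip boundary, the derivative in $u$ jumps upward by at least $40\gamma-2\gamma$. This proves convexity along every line.

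The first hinge, the average of the other hinges, the term $y^2/2$ and the perturbation are each $1$-Lipschitz in $y$. ∎

In particular, these losses have unique robust decisions for every ambiguity set.

**Models.** Let $\nu_i$ be uniform on the coordinates of $b_i$, or $\nu_i=\delta_1$ if $q=0$. Put $\mu_{ij}=2\kappa u_{ij}+\Gamma'(u_{ij})$. Since $\Gamma'(u)\le160\kappa u$, we have $0\le\mu_{ij}<1/16$. Define
$$
M_{j,i}=\kappa\,\mathrm{Leb}+\tfrac18\nu_i+\tfrac18\delta_{1/4}
+\big(\tfrac18+\mu_{ij}\big)\delta_{1/2}
+\big(\tfrac58-\kappa-\mu_{ij}\big)\delta_{y_i}\ \in\mathcal P_\kappa .
$$
The last weight lies in $[5/16,5/8]$.

**Claim 2 (Models follow the signs).** *Under $M_{j,i}$, the optimal decision is $(u_{ij},b_i)$ for $\ell_0$, and $(u_{ij}+\xi_iH/2,\,b_i)$ for $\ell^{\xi,j}$.*

*Proof.* The expectation of $\ell_0$ is separable. At $b=b_i$, its left and right derivatives in $b_l$ are
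$$
\frac1q\Big[(1+\kappa)(b_l-\bar b_l)\mp\frac1{16q}\Big].
$$
They have opposite signs, so $b_i$ is optimal. The derivative in $u$ is
$$
2\kappa(u-u_{ij})+\Gamma'(u)-\Gamma'(u_{ij}),\tag{12}
$$
which vanishes at $u_{ij}$. This proves the first assertion.

Every bump that meets the slice $b=b_i$ is centered on that slice. The perturbation thus has zero gradient in $b$ there. Directional derivatives at points of the slice split into their $u$ and $b$ parts, so it remains to optimize $u$.

For $u\in[a_i,a_i+6H]$, the expected perturbation on the slice is $-\xi_i\omega\gamma T_{ij}(u)$ for some $\omega\in[1/4,1]$. Indeed, the atom at $y_i$ contributes its weight to $\omega$, the Lebesgue part contributes at most $\kappa/4\le1/16$ in absolute value, and the other atoms contribute nothing.

On the rising half of the tent, (12) has absolute value at most $\kappa H=\gamma/4$. The objective therefore does not increase in direction $\xi_i$ up to the endpoint $u_{ij}+\xi_iH/2$. If the feasible interval continues past that endpoint, the outward derivative there is at least $40\gamma-\gamma>0$. ∎

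**Claim 3 (An ambiguity set must commit).** *For every nonempty $\mathcal U$ there is a set $\mathcal A$ that contains the robust decisions for all the losses $\ell^{\xi,j}$, and whose $u$-coordinates differ by at most $5H/4$.*

*Proof.* Let $R_0$ be the robust objective for $\ell_0$, and let
$$
\mathcal A=\{z:R_0(z)\le\min R_0+2\gamma H\}.
$$
By (11), $\mathcal A$ contains all the robust decisions. The function $R_0-\Gamma$ is convex. For two points of $\mathcal A$ with first coordinates $u'<u''$, evaluating $R_0$ at their midpoint gives
$$
\tfrac12\Gamma(u')+\tfrac12\Gamma(u'')-\Gamma\big(\tfrac{u'+u''}2\big)\le2\gamma H .
$$
If $u''-u'>5H/4$, some kink of $\Gamma$ lies between $u'$ and $u''$ at distance at least $H/8$ from both. That kink alone contributes at least $40\gamma H/16>2\gamma H$ to the left side, a contradiction. ∎

### B.5 Proof of Theorem 2

Take $H=c_0\min\{1,p^{-1}(\kappa^{p/2}n)^{-1/(p+1)}\}$ for a sufficiently small universal $c_0$. By (10), $k\ge48n$.

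**The true laws.** Draw $\xi$ uniformly from $\{\pm1\}^k$, and set
$$
P_i^\xi=M_{1,i}-\tfrac18\delta_{1/4}-\tfrac18\delta_{1/2}
+\tfrac14\delta_{1/4+a_i+3H+3H\xi_i}\ \in\mathcal P_\kappa .
$$
Let $\bar P_i$ be the average over $\xi_i$, and put $\phi_i(z)=\bar P_i\ell_0(z,\cdot)$.

For $u\in[a_i,a_i+6H]$, the function $\phi_i$ differs from $M_{1,i}\ell_0(z,\cdot)$ by a constant. By convexity and Claim 2, its global minimum is at $(u_{i1},b_i)$. By (12),
$$
\phi_i(u,b_i)\le\min\phi_i+CH^2\qquad(a_i\le u\le a_i+6H).\tag{13}
$$
Let $[u]_i$ be $u-a_i-3H$ clipped to $[-3H,3H]$. For each of our losses, direct evaluation and (11) give
$$
\Big|P_i^\xi\ell(z,\cdot)-\Big(\phi_i(z)-\tfrac18\xi_i[u]_i+\xi_id_i\Big)\Big|\le H^2,\tag{14}
$$
where $d_i$ depends on neither $z$ nor $\xi$.

Below, expectations are over $\xi$, the data, the seed and the deployment context $i$. Put $\phi^*=\mathbb E\min\phi_i$. Claim 2, (13) and (14) show that, for both values of $j$,
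$$
\mathbb E\,L_j(\ell^{\xi,j})\le\phi^*-H/16+CH^2.\tag{15}
$$

The context $i$ occurs in the calibration data with probability at most $n/k\le1/48$. This event contributes at most $H/16$ to $\mathbb E\,\xi_i[\hat u]_i$, where $\hat u$ is the first coordinate of the robust decision. On the complementary event, $\xi_i$ is uniform and independent of the data, the seed and the other signs. In particular, it is independent of $\mathcal U$.

**Part (a).** For the loss $\ell_0$, the decision is a function of $\mathcal U$. Unobserved contexts thus contribute zero to $\mathbb E\,\xi_i[\hat u]_i$, and (14) gives
$$
\mathbb E\,L(\ell_0)\ge\phi^*-H/128-H^2 .
$$
By (11), $|\bar v(\ell_0)-\bar v(\ell^{\xi,1})|\le H^2$. Adding the optimism at $\ell_0$ to the conservatism at $\ell^{\xi,1}$ and using (15), we obtain
$$
\mathbb E\big[\operatorname{Err}(\ell_0)+\operatorname{Err}(\ell^{\xi,1})\big]
\ge\mathbb E\big[L(\ell_0)-L_1(\ell^{\xi,1})\big]-H^2
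\ge\frac{7H}{128}-CH^2 .
$$
For small $c_0$, this is at least $H/32$. So some fixed $\xi$ and one of the two losses give expected error at least $H/64$.

**Part (b).** Draw $j$ uniformly from $\{1,2\}$, independently of everything else, and use $\ell^{\xi,j}$. Condition on an unobserved context $i$, on $\mathcal U$ and on the other signs. Let $\hat u_j^\pm$ be the first coordinate of the robust decision when $\xi_i=\pm1$. Claim 3 gives $|\hat u_j^+-\hat u_j^-|\le5H/4$ for both $j$.

The supports of $T_{i1}$ and $T_{i2}$ are $2H$ apart, so one of the two tents vanishes on $\mathcal A$. For that $j$, flipping $\xi_i$ leaves the robust objective unchanged on $\mathcal A$. Both minimizers are unique and lie in $\mathcal A$, so they coincide.

The conditional mean of $\xi_i[\hat u]_i$ is therefore at most $\frac12\cdot\frac12\cdot\frac54H=\frac5{16}H$. Including observed contexts, $\mathbb E\,\xi_i[\hat u]_i\le3H/8$. By (14) and (15),
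$$
\mathbb E\big[L(\ell^{\xi,j})-L_j(\ell^{\xi,j})\big]\ge\frac H{16}-\frac{3H}{64}-CH^2\ge\frac H{128}.
$$
Some fixed pair $(\xi,j)$ attains this bound. ∎

### B.6 Proof of Theorem 3

Use the construction of Appendix B.4 with $H=c_0p^{-1}n^{-2/(p+5)}$. Under the null law, $P_i^\star=M_{1,i}$. Consider the alternatives
$$
P_i^\xi=M_{1,i}-\xi_iH(\delta_{1/2}-\delta_{1/4})\ \in\mathcal P_\kappa .
$$
Work with the unscaled losses, for which the assumed errors are $\epsilon'=4\epsilon$. Suppose for contradiction that $\epsilon'\le\kappa H^2/128$.

**The alternatives are hard to detect.** Both perturbed atoms have null mass at least $1/8$. The one-observation likelihood ratios for $\xi$ and $\xi'$ therefore have null inner product
$$
1+\frac{H^2}k\sum_is_i\xi_i\xi_i',\qquad 0\le s_i\le16 .
$$
For the uniform mixture of the $n$-observation alternatives, it follows that
$$
1+\chi^2\le\cosh(16nH^2/k)^k\le\exp(128n^2H^4/k).
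$$
By (10), a small enough $c_0$ makes the total variation distance from the null at most $0.1$.

**A data set with incompatible properties.** Call a data set *good* if both of the theorem's inequalities hold for all the losses $\ell^{\xi,1}$ when risks are computed under the null. Good data sets have probability at least $0.8$ under the null, and hence at least $0.7$ under the mixture.

By symmetry, at least half of the sign vectors satisfy
$$
\sum_i\xi_i\big(u_{i1}-\tfrac{11}{32}\big)\ge0.\tag{16}
$$
Under the mixture, with probability at least $0.45$, condition (16) holds and the optimism at $\ell^{\xi,1}$ under $P^\xi$ is at most $\epsilon'$. Since $0.7+0.45>1$, we may fix such a $\xi$ together with a good data set.

**The contradiction.** Put $\ell=\ell^{\xi,1}$, and let $v^\star$ be its optimal risk under the null. Write $L^0$ and $L^\xi$ for the wrapper's risks under the null and the alternative. Goodness gives
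$$
\bar v\le v^\star+\epsilon',\qquad L^0\le v^\star+2\epsilon' .
$$
By Claims 1 and 2, with expectations now over the context and the seed,
$$
\frac\kappa4\,\mathbb E\big(\hat u-u_{i1}-\xi_iH/2\big)^2\le2\epsilon' .
$$
Hence $\mathbb E|\hat u-u_{i1}-\xi_iH/2|\le H/4$, and so $\mathbb E\,\xi_i(\hat u-u_{i1})\ge H/4$.

Direct evaluation gives $\ell(z,\frac12)-\ell(z,\frac14)=\frac{11}{32}-u$. Using (16),
$$
L^\xi=L^0+H\,\mathbb E\,\xi_i\big(\hat u-\tfrac{11}{32}\big)
\ \ge\ v^\star+\frac{H^2}4
\ \ge\ \bar v-\epsilon'+\frac{H^2}4
\ >\ \bar v+\epsilon' .
$$
This contradicts the bound on optimism under $P^\xi$. Therefore $\epsilon>\kappa H^2/512$, which is the stated bound. ∎
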